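# The cost of a sharp boundary: input convex neural networks on two-component Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient of an input convex neural network (ICNN) can be discontinuous, which makes it an attractive generator for multimodal targets. We determine how large such a generator must be to turn standard Gaussian noise in $\mathbb R^d$ into a mixture of two Gaussians. We assume weights bounded below, means of norm $O(\sqrt d)$, and covariances $\Sigma_0,\Sigma_1$ with eigenvalues of constant order. The answer depends on $D=\Sigma_1^{1/2}-\Sigma_0^{1/2}$. If $D$ is semidefinite, $2d+1$ neurons give squared Wasserstein error $O(1/d)$ per coordinate. If the positive and negative parts of $D$ both have squared Frobenius norm $\Omega(d)$, then for large $d$ and $N\le e^{cd}$ the best error with $N$ neurons is $\Theta(\min\{1,\sqrt d/\log N\})$. The lower bound holds for every depth, all weights, and all scalar activations that an ICNN permits. Allowing negative weights into a single neuron restores error $O(1/d)$ with $2d+1$ neurons. For two well-separated ellipsoids with these shapes, we also find the order of the spurious mass, measured by mean distance to the support, that a sufficiently accurate ICNN must produce.

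## 1 Introduction

A generative model maps a simple distribution $Q$ to a target $P$. When $P$ has separated modes, a continuous generator sends some mass into the space between them. Makkuva et al. (2020) proposed to learn the optimal transport map as the gradient of an input convex neural network (Amos et al., 2017). One of their main arguments is that this gradient can jump, so it can match disconnected targets with sharp boundaries. Their experiments show this behavior, and universal approximation theorems show that large enough networks are accurate (Chen et al., 2019; Huang et al., 2021).

We ask how large the network must be for the simplest multimodal target, a mixture of two Gaussians. Consider two equal-weight examples in even dimension, with arbitrary means of norm $O(\sqrt d)$:

$$
\text{(i)}\ \ \Sigma_0=I_d,\ \ \Sigma_1=4I_d;\qquad
\text{(ii)}\ \ \Sigma_0=\operatorname{diag}(4I_{d/2},I_{d/2}),\ \ \Sigma_1=\operatorname{diag}(I_{d/2},4I_{d/2}).
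$$

In both, the optimal map is close to the gradient of the maximum of two convex quadratics. In (i) that gradient jumps across a sphere, and an ICNN with $2d+1$ neurons computes it. In (ii) it jumps across a saddle. We prove that in (ii), for small fixed $\varepsilon$ and large $d$, reaching squared Wasserstein error $\varepsilon$ per coordinate takes

$$
N=\exp\big(\Theta(\sqrt d/\varepsilon)\big)
$$

neurons. The lower bound concerns the generated distribution, so a network cannot escape it by choosing a different transport map.

Theorem 3.1 gives this rate for well-conditioned mixtures whose covariances are far from comparable. Corollary 3.2 characterizes the well-conditioned two-component mixtures that small ICNNs can generate. Theorems 3.5 and 3.6 treat the error in the map and the spurious mass.

The main tool is an inequality for the Hessian of an ICNN that depends on $\log N$ and not on the depth (Lemma 3.4). Informally, across a saddle the gradient of an ICNN behaves like an $O(\log N)$-Lipschitz generator. Earlier exponential lower bounds for ICNNs concern exact or worst-case computation of combinatorial value functions (Hertrich & Loho, 2024; Hertrich & Stargalla, 2026). Ours holds on average under Gaussian noise and has a matching construction. Appendix E discusses related work.

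**Notation.** Throughout, $Y\sim Q=\mathcal N(0,I_d)$ and $B=\{y:\|y\|\le3\sqrt d\}$. Functions inside an expectation are evaluated at $Y$ unless stated otherwise. We write $\|X\|_B=(\mathbb E[1_B\|X\|^2])^{1/2}$ and $H[u,v]=u^\top Hv$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The symbols $c,C$ and $O(\cdot)$ in statements and proofs denote positive constants and bounds that depend only on the parameter $K$ below. They may change from line to line, and "large $d$" means $d\ge C$.

## 2 Background on transport maps and ICNNs

Let $W_2^2(P,P')$ be the infimum of $\mathbb E\|X-X'\|^2$ over couplings of $P$ and $P'$. By Brenier's theorem, the optimal map $T_P$ from $Q$ to $P$ is the gradient of a convex function (Villani, 2003).

An **ICNN with $N$ neurons** computes

$$
s_j=\sum_{k<j}W_{jk}z_k+\langle\alpha_j,y\rangle+b_j,\qquad z_j=\sigma_j(s_j)\quad(j\le N),\qquad g=s_{N+1}.
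$$

All $W_{jk}$ are nonnegative. Each $\sigma_j:\mathbb R\to\mathbb R$ is convex, and it is nondecreasing unless $W_{jk}=0$ for all $k$. Hence every $s_j$ is convex in $y$. We call this class $\mathtt{ICNN}_N$. It contains the architecture of Makkuva et al., including their squared first layer. Define

$$
\mathcal E_N(P)=\inf_{g\in\mathtt{ICNN}_N}\frac1d\,W_2^2(\nabla g_\#Q,P).
$$

Fix $K\ge2$. A mixture of two distinct Gaussians,

$$
P=(1-p)\,\mathcal N(m_0,A_0^2)+p\,\mathcal N(m_1,A_1^2),
$$

is **$K$-regular** if $\min\{p,1-p\}\ge1/K$, $\|m_i\|\le K\sqrt d$, and each $A_i$ is symmetric with eigenvalues in $[1/K,K]$. Split $D=A_1-A_0=D_+-D_-$ into its positive and negative spectral parts. The quantity

$$
\kappa(P)=\frac1d\min\{\|D_+\|_F^2,\|D_-\|_F^2\}
$$

measures how far $D$ is from being semidefinite.

The two components are generated by the gradients of

$$
q_0(y)=\tfrac12y^\top A_0y+\langle m_0,y\rangle,\qquad q_1(y)=\tfrac12y^\top A_1y+\langle m_1,y\rangle+b_\star .
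$$

Put $h=q_1-q_0$, choose $b_\star$ so that $Q(h>0)=p$, and let $g_\star=\max\{q_0,q_1\}$. We show in Appendix C that

$$
W_2^2\big((\nabla g_\star)_\#Q,P\big)\le2K^2. \tag{1}
$$

## 3 The approximation rate for two-component mixtures

For $N\ge2$, write $r_N=\min\{1,\sqrt d/\log N\}$.

**Theorem 3.1.** *Let $P$ be $K$-regular.*

1. *We have $\mathcal E_{2d+1}(P)\le2\kappa(P)+16K^2/d$.*
2. *If $\kappa(P)\ge1/K$, $d$ is large and $2\le N\le e^{cd}$, then*
$$
c\,r_N\le\mathcal E_N(P)\le C\,r_N .
$$

*Both upper bounds are attained with square and ReLU activations.*

*Proof sketch.* If $D\succeq0$, then $h$ is convex and $g_\star=q_0+\mathrm{ReLU}(h)$ is an ICNN. Discarding the smaller spectral part of $D$ gives part 1. For the upper bound in part 2, we replace $q_0$ by a maximum of random affine functions, which a chain of ReLUs can compare with $q_1$. Section 3.1 explains the lower bound. The full proofs are in Appendices B and C. ∎

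In particular, under the assumptions on $P$ in part 2, the least $N$ with $\mathcal E_N(P)\le\varepsilon$ is $\exp(\Theta(\sqrt d/\varepsilon))$ whenever $Cd^{-1/2}\le\varepsilon\le c$.

**Corollary 3.2.** *Let $P_d$ be $K$-regular mixtures on $\mathbb R^d$, with $K$ fixed and $d\to\infty$. The following are equivalent:*

- *$\kappa(P_d)\to0$;*
- *$\mathcal E_{2d+1}(P_d)\to0$;*
- *$\mathcal E_{N_d}(P_d)\to0$ for some sequence $N_d$ with $\log N_d/\sqrt d$ bounded.*

*Proof.* Part 1 gives the first implication, and the second is immediate. If $\kappa(P_d)$ stays bounded below along a subsequence, part 2 with a larger $K$ rules out the third statement. ∎

**Remark 3.3.** For every $D$, the formula $g_\star=q_0+\mathrm{ReLU}(h)$ uses $2d$ squares and one ReLU. The only ICNN constraint it can violate is the sign of the weights entering that ReLU. Makkuva et al. replace the sign constraint on their generator by a penalty, because they observe faster training. By (1) and Theorem 3.1, this relaxation can also reduce the required size from $\exp(\Omega(\sqrt d))$ to $2d+1$, even though the function computed is still convex. The same saving comes from one maxout unit applied to $q_0$ and $q_1$, the type of gate used by Hundrieser et al. (2026).

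### 3.1 A curvature inequality for ICNNs

The Hessian of an ICNN is built from normals to the sublevel sets of $N$ convex functions. At a typical Gaussian point, none of these normals points far toward the origin. This constrains the Hessian as follows.

**Lemma 3.4.** *Let $d\ge5$ and let $g\in\mathtt{ICNN}_N$ have smooth activations. Let $u(y)=M_+y/\sqrt d$ and $v(y)=M_-y/\sqrt d$, where $0\preceq M_\pm\preceq LI_d$. Put $t=2+\sqrt{2\log(4Nd^2)}$. There is a $1$-Lipschitz function $\chi:\mathbb R^d\to[0,1]$, vanishing outside $B$ and with $Q(\chi\ne1)\le1/d$, such that wherever $\chi>0$,*

$$
\nabla^2g[u,u]\le2\,\nabla^2g[u+v,u+v]+\frac{2L^2t^2}{d}\,\Delta g. \tag{2}
$$

The proof is in Appendix A. Here is how it leads, informally, to the lower bound. Take $M_\pm$ proportional to $D_\pm$, scaled so that $u$ crosses the saddle $\{h=0\}$ and $u+v$ runs along it. An accurate generator changes by about $\sqrt d$ across the saddle, so the left side of (2) has mass about $\sqrt d$ on the transition region. It has little curvature along $u+v$. If the transition region has probability $\mu$, then $\Delta g$ has mass about $\mu d$ on it. So (2) forces $\sqrt d\lesssim\mu\log(Nd)$.

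### 3.2 Error in the transport map

The same rate governs the distance between maps.

**Theorem 3.5.** *Under the assumptions of Theorem 3.1(2),*

$$
c\,r_N\le\inf_{g\in\mathtt{ICNN}_N}\frac1d\|\nabla g-\nabla g_\star\|_{L^2(Q)}^2\le C\,r_N .
$$

*With the optimal map $T_P$ in place of $\nabla g_\star$, the lower bound still holds, and the upper bound holds when $\log N\le d^{3/4}$.*

### 3.3 Spurious mass between disconnected supports

Let $S_i=\{m_i+A_iz:\|z\|\le\sqrt d\}$. Let $U$ be the mixture of the uniform distributions on the ellipsoids $S_0$ and $S_1$, with weights $1-p$ and $p$. One might hope to keep the samples inside the support by accepting a small constant error in their distribution. The next result rules this out.

**Theorem 3.6.** *Under the assumptions of Theorem 3.1(2), we have $c\,r_N\le\mathcal E_N(U)\le C\,r_N$. Suppose also that $\|m_1-m_0\|\ge8\sqrt d\max_i\|A_i\|$. Then every $g\in\mathtt{ICNN}_N$ with $W_2^2(\nabla g_\#Q,U)\le cd$ satisfies*

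$$
\mathbb E\operatorname{dist}\big(\nabla g(Y),S_0\cup S_1\big)\ge c\sqrt d\;r_N .
$$

*Conversely, some $g\in\mathtt{ICNN}_N$ has $W_2^2(\nabla g_\#Q,U)\le Cd\,r_N$ and mean distance at most $C\sqrt d\,r_N$.*

The gap between the ellipsoids has width of order $\sqrt d$. So this is the mean distance obtained by placing a fraction of order $r_N$ of the samples in the middle of the gap. Theorems 3.5 and 3.6 are proved in Appendix D.

## 4 Conclusion

For $K$-regular mixtures of two Gaussians, small ICNN generators achieve vanishing error exactly when the difference of the covariance square roots is nearly semidefinite. When it is far from semidefinite, the error decays like $\sqrt d/\log N$, up to size $e^{cd}$. The obstacle is the combination of sign constraints and scalar activations, since relaxing either one at a single neuron removes it.

The results concern one gradient map applied to Gaussian noise. They do not cover compositions of such maps or other sources, and the constants are not meant for small dimensions. The matching construction has large depth, and the best rate at bounded depth remains open.

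## References

- Amos, B., Xu, L., and Kolter, J. Z. Input convex neural networks. *ICML*, 2017.
- Bakaev, E., Brunck, F., Hertrich, C., Reichman, D., and Yehudayoff, A. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.
- Ball, J. M. and James, R. D. Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.*, 1987.
- Chen, Y., Shi, Y., and Zhang, B. Optimal control via neural networks: a convex approach. *ICLR*, 2019.
- De, A., Nadimpalli, S., and Servedio, R. A. Gaussian approximation of convex sets by intersections of halfspaces. arXiv:2311.08575, 2023.
- Gagneux, A., Massias, M., Soubies, E., and Gribonval, R. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.
- Hertrich, C. and Loho, G. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.
- Hertrich, C. and Stargalla, M. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.
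- Huang, C.-W., Chen, R. T. Q., Tsirigotis, C., and Courville, A. Convex potential flows. *ICLR*, 2021.
- Hundrieser, S., Kong, I., and Schmidt-Hieber, J. Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942, 2026.
- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- Maddison, C. J., Tarlow, D., and Minka, T. A\* sampling. *NeurIPS*, 2014.
- Makkuva, A. V., Taghvaei, A., Lee, J. D., and Oh, S. Optimal transport mapping via input convex neural networks. *ICML*, 2020. arXiv:1908.10962.
- Nazarov, F. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.
- Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
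- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- Tanielian, U., Issenhuth, T., Dohmatob, E., and Mary, J. Learning disconnected manifolds: a no GAN's land. *ICML*, 2020.
- Villani, C. *Topics in Optimal Transportation*. AMS, 2003.

## A Proof of Lemma 3.4

Let $\Phi$ be the standard normal distribution function.

**Lemma A.1.** *Let $s:\mathbb R^d\to\mathbb R$ be convex and differentiable, let $\Pi$ be an orthogonal projection, and let $t\ge2$. The set*

$$
E(s,\Pi)=\{y:\langle\nabla s(y),\Pi y\rangle<-t\|\nabla s(y)\|\}
$$

*satisfies $Q\big(\operatorname{dist}(\cdot,E(s,\Pi))<1\big)\le\Phi(2-t)$.*

*Proof.* Put $\tilde s(x)=\min_{\|z\|\le1}s(x+z)$. Condition on $(I-\Pi)Y$, so that $Y$ ranges over an affine fiber. Let $F$ be the conditional distribution function of $\tilde s(Y)$.

Take $x$ in the fiber and $y\in E(s,\Pi)$ with $\|x-y\|<1$. Then $\tilde s(x)\le s(y)$ and $\nabla s(y)\neq0$. Put $\theta=\nabla s(y)/\|\nabla s(y)\|$.

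Suppose that $x'$ is in the fiber and $\tilde s(x')\le\tilde s(x)$. Then $s(x'+z)\le s(y)$ for some $\|z\|\le1$, so $\langle\theta,x'+z-y\rangle\le0$ by convexity. Since $(I-\Pi)x'=(I-\Pi)x$,

$$
\langle\theta,\Pi x'\rangle\le\langle\theta,\Pi y\rangle+\langle\theta,(I-\Pi)(y-x)\rangle+1<2-t.
$$

On the fiber, $\langle\theta,\Pi Y\rangle$ is a centered Gaussian of variance at most $1$. Hence $F(\tilde s(x))\le\Phi(2-t)$.

Every real random variable $X$ with distribution function $F$ satisfies $\mathbb P(F(X)\le q)\le q$. So the set of such $x$ has conditional probability at most $\Phi(2-t)$. Integrating over the fibers completes the proof. ∎

We now prove Lemma 3.4. By the spectral theorem, each of $M_\pm$ is a nonnegative combination of $d$ orthogonal projections, with coefficients summing to at most $L$. Let $E$ be the union of the sets $E(s_j,\Pi)$ over $j\le N$ and these $2d$ projections. Define

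$$
\chi(y)=\min\{1,\operatorname{dist}(y,E\cup B^c)\}.
$$

Lemma A.1 and Gaussian concentration give

$$
Q(\chi\ne1)\le2dN\,e^{-(t-2)^2/2}+\mathbb P(\|Y\|>2\sqrt d)\le\frac1{2d}+e^{-d/2}\le\frac1d.
$$

Fix a point where $\chi>0$, and put $\beta_j=Lt\|\nabla s_j\|/\sqrt d$. The point lies outside $E$, so $\langle\nabla s_j,u\rangle\ge-\beta_j$ and $\langle\nabla s_j,v\rangle\ge-\beta_j$. Therefore

$$
-\beta_j\le\langle\nabla s_j,u\rangle\le\langle\nabla s_j,u+v\rangle+\beta_j,
$$

which implies

$$
\langle\nabla s_j,u\rangle^2\le2\langle\nabla s_j,u+v\rangle^2+2\beta_j^2. \tag{3}
$$

The chain rule gives

$$
\nabla^2z_j=\sigma_j''(s_j)\nabla s_j\nabla s_j^\top+\sigma_j'(s_j)\sum_{k<j}W_{jk}\nabla^2z_k .
$$

Here $\sigma_j''\ge0$ and $\sigma_j'W_{jk}\ge0$. By induction, $\nabla^2g=\sum_{j\le N}\omega_j\nabla s_j\nabla s_j^\top$ for functions $\omega_j\ge0$. Multiplying (3) by $\omega_j$ and summing gives (2). ∎

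## B Proof of the lower bound in Theorem 3.1

Throughout this appendix, $P$ is $K$-regular and $\kappa(P)\ge1/K$.

### B.1 From the generated distribution to the map

We first show that an accurate generator is close to one of the two affine maps $\nabla q_0,\nabla q_1$ at most points.

**Lemma B.1.** *Let $g:\mathbb R^d\to\mathbb R$ be convex, with $\delta=W_2(\nabla g_\#Q,P)<\infty$. There is a Bernoulli$(p)$ variable $\xi$, jointly distributed with $Y$, such that*

$$
\mathbb E\|\nabla g(Y)-\nabla q_\xi(Y)\|^2\le C(\delta^2+\sqrt d).
$$

*Proof.* Gluing an optimal coupling gives $(Y,\xi,Z)$ with $Z\sim Q$ independent of $\xi$, and with $\mathbb E\|\nabla g(Y)-\nabla q_\xi(Z)\|^2=\delta^2$.

The function $g$ lies between an affine function and $g(0)+\langle\nabla g(y),y\rangle$, so it is $Q$-integrable. Convexity then gives $\mathbb E\langle\nabla g(Y),Z-Y\rangle\le\mathbb E[g(Z)-g(Y)]=0$.

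Put $\varrho^2=\mathbb E\|Y-Z\|^2$. Strong convexity of $q_0$ and $q_1$ yields

$$
\frac{\varrho^2}{2K}\le\mathbb E[q_\xi(Y)-q_\xi(Z)]+\mathbb E\langle\nabla q_\xi(Z),Z-Y\rangle\le\operatorname{Cov}(\xi,h(Y))+\delta\varrho.
$$

Since $\operatorname{Var}h\le Cd$, we get $\varrho^2\le C(\delta^2+\sqrt d)$. The claim follows because each $\nabla q_i$ is $K$-Lipschitz. ∎

### B.2 Gaussian calculus

For a vector field $X$, write $\partial_X$ for the derivative along $X$, and put $X^\dagger=\langle X,y\rangle-\operatorname{div}X$. Gaussian integration by parts reads

$$
\mathbb E[\partial_X\eta]=\mathbb E[\eta X^\dagger].
$$

In this appendix we apply it to locally $W^{1,2}$ functions and fields, with $\eta$ compactly supported.

We also use the standard solution of Stein's equation. For every measurable $f:\mathbb R^d\to[0,1]$, there is a field $V$ with

$$
V^\dagger=f-\mathbb Ef,\qquad\|V\|\le2\ \text{ everywhere},\qquad\mathbb E\|\nabla V\|_F^2\le1. \tag{4}
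$$

Indeed, let $V=\int_0^\infty\nabla P_sf\,ds$, where $P_s$ is the Ornstein–Uhlenbeck semigroup. Mehler's formula gives $\|\nabla P_sf\|\le e^{-s}/\sqrt{1-e^{-2s}}$, which integrates to $\pi/2$. In terms of the Hermite decomposition $f=\sum_kf_k$, we have $V=\sum_{k\ge1}\nabla f_k/k$. Hence $V^\dagger=\sum_{k\ge1}f_k$ and $\mathbb E\|\nabla V\|_F^2=\sum_{k\ge1}\frac{k-1}{k}\mathbb Ef_k^2\le1$.

Put $m=m_1-m_0$ and define

$$
\nu=\frac{\nabla h}{\sqrt d}=\frac{Dy+m}{\sqrt d},\qquad u=\frac{\sqrt d\,D_+y}{\|D_+\|_F^2},\qquad v=\frac{\sqrt d\,D_-y}{\|D_-\|_F^2},\qquad\tau=u+v.
$$

Let $w$ be either $u$ or, if $\|m\|\ge\sqrt d/K$, the constant field $\sqrt d\,m/\|m\|^2$. The second choice is needed only for Theorem 3.6. Then

$$
\mathbb E\langle u,\nu\rangle=\mathbb E\langle w,\nu\rangle=1,\qquad\mathbb E\langle\tau,\nu\rangle=0.
$$

Each $X\in\{\nu,u,v,\tau,w\}$ has the form $(My+b)/\sqrt d$, with $M$ symmetric, $\|M\|\le C$ and $\|b\|\le C\sqrt d$. Consequently,

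$$
\sup_B\|X\|\le C,\qquad\|\nabla X\|\le\frac C{\sqrt d},\qquad\mathbb E(X^\dagger)^2\le C,\qquad\operatorname{Var}\langle X,\nu\rangle\le\frac Cd. \tag{5}
$$

The third bound follows from $\mathbb E(X^\dagger)^2=(2\|M\|_F^2+\|b\|^2)/d$. The fourth follows from the Gaussian Poincaré inequality.

Given $g$, put

$$
\phi=(g-q_0)/\sqrt d,\qquad a=\langle w,\nabla\phi\rangle.
$$

Note that $\nabla\phi-\xi\nu=(\nabla g-\nabla q_\xi)/\sqrt d$. If $\|\nabla\phi-\xi\nu\|_B\le\epsilon\le1$, then (5) gives

$$
\|\nabla\phi\|_B\le C,\qquad\big\|\langle X,\nabla\phi\rangle-\xi\,\mathbb E\langle X,\nu\rangle\big\|_B\le C(\epsilon+d^{-1/2}). \tag{6}
$$

So $a$ is close to the label $\xi$. The following quantity measures the transition region between the labels, together with far outliers:

$$
\mu(g)=Q\big(B\cap\{\tfrac13\le a\le\tfrac23\}\big)+\mathbb E\Big[1_B\big(\|\nabla g\|/\sqrt d-5K\big)_+\Big].
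$$

### B.3 The transition cannot be sharp

**Proposition B.2.** *There is $\epsilon_0>0$, depending only on $K$, with the following property. Let $d$ be large, $N\le e^{cd}$ and $g\in\mathtt{ICNN}_N$. If $\|\nabla\phi-\xi\nu\|_B\le\epsilon_0$ for some Bernoulli$(p)$ variable $\xi$, then*

$$
\mu(g)\ge\frac{c\sqrt d}{\log(Nd)}.
$$

*Proof.* Mollify the activations with compactly supported kernels of shrinking width. This gives smooth networks $g_k\in\mathtt{ICNN}_N$ converging to $g$ locally uniformly. By convexity, their gradients are uniformly bounded on $B$ and converge wherever $g$ is differentiable (Rockafellar, 1970, Theorem 24.5). So the hypothesis holds for $g_k$ with $2\epsilon_0$ when $k$ is large. Also $\mu(g)\ge\limsup_k\mu(g_k)$, because $[\frac13,\frac23]$ is closed.

We may therefore assume that the activations are smooth and that the hypothesis holds with $\epsilon=2\epsilon_0\in[d^{-1/2},1]$. The constants in Steps 1–4 do not depend on $\epsilon$.

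Put $H=\nabla^2g/\sqrt d\succeq0$, so that $\nabla^2\phi=H-A_0/\sqrt d$. For each of the five fields $X$, (5) and (6) give

$$
\nabla\langle X,\nabla\phi\rangle=HX+R_X,\qquad\|R_X\|_B\le Cd^{-1/2}. \tag{7}
$$

Let $\chi$ be the cutoff of Lemma 3.4 for $u$ and $v$, with $L=K^2$. Its gradient vanishes almost everywhere on $\{\chi=1\}$ and outside $B$, so $\mathbb E\|\nabla\chi\|^2\le1/d$.

Fix a smooth $\zeta\ge0$ supported in $[\frac13,\frac23]$ with $\int\zeta^2=1$. Put $F(x)=\int_{-\infty}^x\zeta^2$ and $f=F(a)$. Since $F$ is Lipschitz, $F(\xi)=\xi$ and $Q(B^c)\le1/d$, (6) gives

$$
\mathbb E(f-\xi)^2\le C\epsilon^2,\qquad\|e\|_B\le C\epsilon\quad\text{for }e:=\nabla\phi-f\nu. \tag{8}
$$

**Step 1: curvature along $w$ and $\tau$.** By (7) and integration by parts,

$$
\mathbb E[\chi H[X,X]]=\mathbb E\big[\langle X,\nabla\phi\rangle(\chi X^\dagger-\partial_X\chi)\big]+O(d^{-1/2})\le C\|\langle X,\nabla\phi\rangle\|_B+Cd^{-1/2}.
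$$

Applying (6) with $X=w$ and $X=\tau$ yields

$$
\mathbb E[\chi H[w,w]]\le C,\qquad\mathbb E[\chi H[\tau,\tau]]\le C\epsilon. \tag{9}
$$

**Step 2: the transition region carries curvature along $u$.** Take $V$ from (4). We evaluate $\Omega=\mathbb E[\chi\nabla^2\phi[u,V]]$ in two ways.

First, integrate by parts along $V$:

$$
\Omega=\mathbb E[\chi\langle u,\nabla\phi\rangle(f-\mathbb Ef)]-\mathbb E\langle\partial_V(\chi u),\nabla\phi\rangle .
$$

The last term is $O(d^{-1/2})$, because $\|\partial_V(\chi u)\|\le C1_B(\|\nabla\chi\|+d^{-1/2})$. By (6) and $Q(\chi\ne1)\le1/d$, the function $\chi\langle u,\nabla\phi\rangle$ is within $C\epsilon$ of $\xi$ in $L^2$. So is $f$, by (8). Hence

$$
\Omega=p(1-p)+O(\epsilon).
$$

Second, differentiate $\nabla\phi=f\nu+e$ along $u$:

$$
\Omega=\mathbb E[\chi\langle V,\nu\rangle\,\partial_uf]+\mathbb E[\chi f\langle V,\partial_u\nu\rangle]+\mathbb E\langle\chi V,\partial_ue\rangle .
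$$

The middle term is $O(d^{-1/2})$. Integration by parts turns the last term into $\mathbb E\langle e,\chi Vu^\dagger-\partial_u(\chi V)\rangle$, which is $O(\epsilon)$ by (4), (5) and (8). By (7), we have $\partial_uf=\zeta(a)^2(H[u,w]+\langle u,R_w\rangle)$.

Compare the two expressions and use $p(1-p)\ge1/(2K)$. For small enough $\epsilon$,

$$
c\le\mathbb E\big[\chi\zeta(a)^2|H[u,w]|\big]\le C\,\big(\mathbb E[\chi\zeta(a)^2H[u,u]]\big)^{1/2}\big(\mathbb E[\chi H[w,w]]\big)^{1/2}.
$$

The second inequality is Cauchy–Schwarz for $H\succeq0$. With (9), this gives

$$
\mathbb E[\chi\zeta(a)^2H[u,u]]\ge c. \tag{10}
$$

**Step 3: total curvature in the transition region.** Let $\Lambda=\mathbb E[\chi\zeta(a)^2\operatorname{tr}H]$, which is finite. We claim that

$$
\Lambda\le C\big(\sqrt d\,\mu(g)+1\big). \tag{11}
$$

Choose a smooth $\psi$ with $\psi(s)=s$ on $[0,5K]$, $0\le\psi'\le1$ and $\psi\le6K$. The map $\Psi(x)=\psi(\|x\|)x/\|x\|$ has a symmetric Jacobian with eigenvalues in $[0,1]$. Split $G=\nabla g/\sqrt d$ into $G_1=\Psi(G)$ and $G_2=G-G_1$. Then

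$$
\|G_1\|\le6K,\qquad\|G_2\|\le(\|G\|-5K)_+,\qquad\operatorname{div}G_2=\operatorname{tr}\big((I-\nabla\Psi(G))H\big)\ge0.
$$

Since $\operatorname{tr}H=\operatorname{div}G_1+\operatorname{div}G_2$, it follows that

$$
\Lambda\le\mathbb E[\chi\zeta(a)^2\operatorname{div}G_1]+C\,\mathbb E[\chi\operatorname{div}G_2].
$$

Apply $\mathbb E[\eta\operatorname{div}G_i]=\mathbb E\langle G_i,\eta Y-\nabla\eta\rangle$ to both terms. Using $\|\chi Y-\nabla\chi\|\le4\sqrt d\,1_B$, we obtain

$$
\Lambda\le C\sqrt d\,\mu(g)+C\,\mathbb E[\chi\zeta(a)\|\nabla a\|].
$$

Now $\nabla a=Hw+R_w$ and $\|Hw\|^2\le(\operatorname{tr}H)\,H[w,w]$. By Cauchy–Schwarz, (7) and (9), the last expectation is at most $C\sqrt\Lambda+C$. Absorbing the term $\sqrt\Lambda$ proves (11).

**Step 4: conclusion.** Multiply (2) by $\chi\zeta(a)^2/\sqrt d$ and take expectations. By (9), (10) and (11),

$$
c\le C\epsilon+C\,\frac{\log(Nd)}d\big(\sqrt d\,\mu(g)+1\big).
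$$

Choose $\epsilon_0$ small, choose the constant in $N\le e^{cd}$ small, and take $d$ large. The two terms not involving $\mu(g)$ then sum to at most half of the left side. This proves the proposition. ∎

### B.4 Completing the proof

Take $w=u$. Let $g\in\mathtt{ICNN}_N$ have finite error $\mathcal E=W_2^2(\nabla g_\#Q,P)/d$. Lemma B.1 gives $\xi$ such that $\epsilon=\|\nabla\phi-\xi\nu\|_B$ satisfies $\epsilon^2\le C(\mathcal E+d^{-1/2})$. If $\epsilon>\epsilon_0$, then $\mathcal E\ge c$ for large $d$, and we are done.

Otherwise Proposition B.2 applies, and we bound $\mu(g)$ from above. By (6), its first term is at most $9\|a-\xi\|_B^2\le C(\epsilon^2+1/d)$. On $B$ we have $\|\nabla q_i\|\le4K\sqrt d$, so

$$
\big(\|\nabla g\|/\sqrt d-5K\big)_+\le\big(\|\nabla\phi-\xi\nu\|-K\big)_+\le\|\nabla\phi-\xi\nu\|^2.
$$

Thus the second term is at most $\epsilon^2$. Combining these bounds,

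$$
\frac{c\sqrt d}{\log(Nd)}\le\mu(g)\le C(\mathcal E+d^{-1/2}).
$$

For large $d$ and a small enough constant in $N\le e^{cd}$, the term $d^{-1/2}$ can be absorbed into the left side. Finally, $\log d\le\sqrt d$ gives $\sqrt d/\log(Nd)\ge r_N/2$. Hence $\mathcal E\ge c\,r_N$. ∎

## C Proof of the upper bounds in Theorem 3.1

**Proof of (1).** Talagrand's (1996) inequality states that $W_2^2(Q',Q)\le2\,\mathrm{KL}(Q'\|Q)$ for every distribution $Q'$. Put $\xi_\star=1\{h(Y)>0\}$, and apply the inequality to the law of $Y$ given each value of $\xi_\star$. This produces $Z_\star\sim Q$, independent of $\xi_\star$, with

$$
\mathbb E\|Y-Z_\star\|^2\le2\Big(p\log\frac1p+(1-p)\log\frac1{1-p}\Big)\le2. \tag{12}
$$

Now $\nabla q_{\xi_\star}(Z_\star)\sim P$ and $\nabla g_\star(Y)=\nabla q_{\xi_\star}(Y)$. Since each $\nabla q_i$ is $K$-Lipschitz, (1) follows.

**Part 1.** After swapping the components if necessary, $\|D_-\|_F^2=\kappa(P)d$. Replace $A_1$ by $A_1+D_-=A_0+D_+$. The resulting mixture $P'$ satisfies $W_2^2(P,P')\le\kappa(P)d$.

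If its components coincide, then $\nabla q_0$ generates it exactly. Otherwise $P'$ is $2K$-regular, and its function $h$ is a convex quadratic. Then $q_0+\mathrm{ReLU}(h)$ is an ICNN with $2d$ squares and one ReLU. The claim follows from (1) for $P'$ and the triangle inequality.

**Part 2.** If $\log N<\sqrt d$, take $g=0$. Otherwise $\sqrt d\le\log N\le d$, and we set

$$
\lambda=\frac{36Kd}{\log N}\in[1,36K\sqrt d],\qquad n=\lfloor\sqrt N/2\rfloor.
$$

We will approximate the smoothed map

$$
\bar T=\pi\nabla q_1+(1-\pi)\nabla q_0,\qquad\pi=\exp(-e^{-h/\lambda}).
$$

Checking the two signs of $h$ shows that $|\pi-1\{h>0\}|\le e^{-|h|/\lambda}$. Hence

$$
\|\bar T-\nabla g_\star\|\le\|\nabla h\|e^{-|h|/\lambda}\quad\text{almost everywhere}. \tag{13}
$$

For any $\lambda>0$, let $\Theta(x)=\int_0^xe^{-|s|/\lambda}ds$, so that $|\Theta|\le\lambda$. Gaussian integration by parts and (5) give

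$$
\mathbb E\big[\|\nabla h\|^2e^{-|h|/\lambda}\big]=\mathbb E[\Theta(h)(\nabla h)^\dagger]\le C\lambda\sqrt d. \tag{14}
$$

*Random affine functions.* Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, let $X_i$ be i.i.d. $\mathcal N(0,\lambda A_0)$. Define

$$
\ell_i(y)=\langle m_0+X_i,y\rangle-\lambda\log\Gamma_i,\qquad\hat g=\max\{q_1,\ell_1,\dots,\ell_n\}.
$$

Set $z_1=\mathrm{ReLU}(q_1-\ell_1)$ and $z_{i+1}=\mathrm{ReLU}(z_i+\ell_i-\ell_{i+1})$. Then $\hat g=z_n+\ell_n$, so $\hat g$ is an ICNN with $d$ squares and $n$ ReLUs. Let $g$ be the average of $n$ independent copies of $\hat g$, sharing the squares. It has $d+n^2\le N$ neurons for large $d$.

*The mean gradient.* Fix $y$. The density of $\mathcal N(A_0y,\lambda A_0)$ with respect to $\mathcal N(0,\lambda A_0)$ is

$$
\rho_y(x)=\exp\Big(\frac{\langle x,y\rangle-\frac12y^\top A_0y}{\lambda}\Big).
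$$

With $\Gamma_i'=\Gamma_i/\rho_y(X_i)$, we have $\ell_i(y)=q_0(y)-\lambda\log\Gamma_i'$.

By the Poisson mapping theorem, the points $(X_i,\Gamma_i')$ form a Poisson process with intensity $\mathcal N(A_0y,\lambda A_0)\otimes\mathrm{Leb}$. Let $J$ minimize $\Gamma_i'$ over all $i\ge1$. Then $\Gamma_J'$ is standard exponential and independent of $X_J\sim\mathcal N(A_0y,\lambda A_0)$.

Define $\Xi(y)=\nabla q_1(y)$ if $q_1(y)>\ell_J(y)$, and $\Xi(y)=m_0+X_J$ otherwise. The first case is the event $\Gamma_J'>e^{-h(y)/\lambda}$, which has probability $\pi(y)$. So the mean of $\Xi(y)$ is $\bar T(y)$. Ties have probability zero, so $\nabla\hat g(y)=\Xi(y)$ almost surely on $\{J\le n\}$.

*Truncation and averaging.* For $y\in B$,

$$
\mathbb E\Gamma_J=\mathbb E\Gamma_J'\cdot\mathbb E\rho_y(X_J)=e^{y^\top A_0y/\lambda}\le N^{1/4}.
$$

Markov's and Chebyshev's inequalities then give

$$
\mathbb P(J>n)\le\mathbb P(\Gamma_J\ge n/2)+\mathbb P(\Gamma_n\le n/2)\le CN^{-1/4}.
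$$

By Gaussian concentration, $\mathbb E\max_{i\le n}\|X_i\|^4\le C\lambda^2(d+\log n)^2\le Cd^3$. Also $\mathbb E\|X_J\|^4\le C(\|y\|^4+d^3)$. So, for $Y$ independent of the construction, $\nabla\hat g(Y)$ and $\Xi(Y)$ both have fourth moments at most $Cd^3$. By Cauchy–Schwarz and $N\ge e^{\sqrt d}$,

$$
\mathbb E\|\nabla\hat g(Y)-\Xi(Y)\|^2\le Cd^{3/2}\big(N^{-1/4}+e^{-d/2}\big)^{1/2}\le C.
$$

By Jensen's inequality, this bounds the integrated squared bias of $\nabla g$ as an estimate of $\bar T$. Its integrated variance is at most $Cd^{3/2}/n\le C$. Hence some realization of $g$ satisfies

$$
\|\nabla g-\bar T\|_{L^2(Q)}\le C. \tag{15}
$$

Combining (13), (14) and (15) gives

$$
\|\nabla g-\nabla g_\star\|_{L^2(Q)}^2\le C\lambda\sqrt d\le Cd\,r_N. \tag{16}
$$

Together with (1), this proves $\mathcal E_N(P)\le Cr_N$. ∎

## D Proofs of Theorems 3.5 and 3.6

In the stated range, $d\,r_N\ge\sqrt d$. So for large $d$, moving the target by $O(1)$ in $W_2$ changes only the constants in Theorem 3.1(2).

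**Proof of Theorem 3.5.** For any map $T$, we have $W_2(\nabla g_\#Q,T_\#Q)\le\|\nabla g-T\|_{L^2(Q)}$. With (1) and Theorem 3.1, this gives both lower bounds. The upper bound for $\nabla g_\star$ is (16), or follows from $g=0$ when $r_N=1$. For $T_P$ it suffices to show that

$$
\|T_P-\nabla g_\star\|_{L^2(Q)}^2\le Cd^{3/4}, \tag{17}
$$

because $d^{3/4}\le d\,r_N$ when $\log N\le d^{3/4}$.

By gluing, write $T_P(Y)=\nabla q_\xi(Z)$, where $\xi$ is Bernoulli$(p)$ and $Z\sim Q$ is independent of $\xi$. Since $q_\xi$ is quadratic,

$$
\langle\nabla q_\xi(Z),Y\rangle=q_\xi(Y)-\tfrac12A_\xi[Y-Z,Y-Z]+\big(\langle\nabla q_\xi(Z),Z\rangle-q_\xi(Z)\big).
$$

The same identity holds for $(\xi_\star,Z_\star)$, and the last term has the same mean in both cases. The optimal coupling maximizes the mean of the left side. Using (12), we obtain

$$
\mathbb E[g_\star(Y)-q_\xi(Y)]+\frac1{2K}\mathbb E\|Y-Z\|^2\le K.
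$$

Here $g_\star-q_\xi=|h|\,1\{\xi\ne\xi_\star\}$. Split space into $\{|h|\le\lambda\}$, $B\cap\{|h|>\lambda\}$ and $B^c$. Applying (14) on the first set and Markov's inequality on the second gives

$$
\mathbb E\big[\|\nabla h\|^21\{\xi\ne\xi_\star\}\big]\le C\big(\lambda\sqrt d+d/\lambda+1\big).
$$

Take $\lambda=d^{1/4}$. Since $T_P-\nabla g_\star=A_\xi(Z-Y)+(\xi-\xi_\star)\nabla h$, this proves (17). ∎

**Proof of Theorem 3.6.** Let $\upsilon$ be uniform on $[0,1]$ and independent of $Y$. Then $\sqrt d\,\upsilon^{1/d}Y/\|Y\|$ is uniform on the ball of radius $\sqrt d$. We have $\mathbb E(\|Y\|-\sqrt d)^2\le2$ and $d\,\mathbb E(1-\upsilon^{1/d})^2\le2/d$. Hence $W_2(U,P)\le C$, which proves the bounds on $\mathcal E_N(U)$.

Now assume the separation condition, which implies $\|m\|\ge8\sqrt d/K$. Take $w=\sqrt d\,m/\|m\|^2$. If $W_2^2(\nabla g_\#Q,U)\le cd$ with $c$ small enough, then Lemma B.1 and Proposition B.2 give $\mu(g)\ge c\,r_N$.

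To relate $\mu(g)$ to the support, put $\ell(x)=\langle m,x-m_0\rangle/\|m\|^2$. Then $|\ell-i|\le1/8$ on $S_i$, and

$$
\ell(\nabla g(Y))-a(Y)=\frac{\langle m,A_0Y\rangle}{\|m\|^2}.
$$

The right side is centered with variance at most $1/(64d)$. So its absolute value exceeds $1/12$ with probability at most $3/d$. Outside that event, $a\in[\frac13,\frac23]$ implies $\ell(\nabla g)\in[\frac14,\frac34]$. This places $\nabla g$ at distance at least $\|m\|/8\ge\sqrt d/K$ from $S_0\cup S_1$.

Both ellipsoids lie in the ball of radius $2K\sqrt d$, so $(\|\nabla g\|-5K\sqrt d)_+\le\operatorname{dist}(\nabla g,S_0\cup S_1)$. Therefore

$$
c\,r_N\le\mu(g)\le\frac{K+1}{\sqrt d}\,\mathbb E\operatorname{dist}(\nabla g,S_0\cup S_1)+\frac3d.
$$

Since $r_N\ge d^{-1/2}$, the lower bound follows for large $d$.

For the converse, take $g=0$ if $r_N=1$, and otherwise take the network satisfying (15). Its Wasserstein error is bounded by (16), (1) and $W_2(U,P)\le C$. Also,

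$$
\mathbb E\operatorname{dist}(\nabla g_\star,S_0\cup S_1)\le K\,\mathbb E(\|Y\|-\sqrt d)_+\le C.
$$

We have $\mathbb E\|\nu\|^2\ge2/K$ and, by (5), $\operatorname{Var}\|\nu\|^2\le C/d$. So $\|\nabla h\|^2\ge d/K$ outside an event of probability at most $C/d$. By (13), (14) and (15),

$$
\mathbb E\|\nabla g-\nabla g_\star\|\le C+\sqrt{K/d}\;\mathbb E\big[\|\nabla h\|^2e^{-|h|/\lambda}\big]\le C\lambda\le C\sqrt d\,r_N .
$$

Adding the last two displays proves the claim. ∎

## E Further discussion of related work

The closest idea to our lower bound is due to Bakaev et al. (2025). They show that monotone ReLU networks have order-preserving gradients and so cannot approximate $\max\{x_1,x_2\}$. That obstruction does not apply to ICNNs, whose input weights may have either sign. Lemma 3.4 can be read as an approximate version that does hold for ICNNs in Gaussian space, with convex quadratics in the role of the inputs. Gagneux et al. (2025) give a small convex ReLU network that is not an ICNN of the same architecture.

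Hundrieser et al. (2026) separate ReLU ICNNs from convex maxout networks by counting the affine pieces needed to approximate $x^2$. They deduce that ICNNs are limited in representing maxima. Their example becomes trivial once square activations are allowed, as they are in the first layer of Makkuva et al. Our separation holds for all admissible scalar activations and at constant accuracy.

Hertrich and Loho (2024) derive exponential lower bounds from extension complexity, for exact computation and for approximation on every nonnegative input. Hertrich and Stargalla (2026) obtain an exponential separation between input convex and unrestricted networks for exact computation. These bounds also hold for maxout networks. In contrast, our potential needs only one maxout unit on top of its square neurons, so the obstruction here is of a different kind.

The scale $e^{\Theta(\sqrt d)}$ appears in Nazarov's (2003) random polytopes. De et al. (2023) prove that it is the number of halfspaces whose intersection can approximate the ball of Gaussian measure $1/2$ to small constant error. Our upper bound is in the same spirit. The Poisson construction that makes its mean gradient explicit is the Gumbel process of Maddison et al. (2014), in the form used by Li and El Gamal (2018). Step 2 of Proposition B.2 is a Gaussian analogue of the rigidity of gradients that take two values (Ball & James, 1987), and Step 3 follows the classical Caccioppoli argument.

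Tanielian et al. (2020) and Salmona et al. (2022) bound the error of generators on multimodal targets in terms of their Lipschitz constants. Those bounds do not constrain ICNN gradients, which can be discontinuous. For the targets of Theorem 3.6, a bound of the same kind holds with $\log N$ in place of the Lipschitz constant.
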